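# A necessary and sufficient condition for efficient weak convergence in the interval-censored functional Cox model with time-independent covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The functional Cox model relates an interval-censored event time to scalar and functional covariates. Xu and Sang (2026) stated that its penalized maximum likelihood estimator, indexed by the unit ball of a reproducing kernel Hilbert space, converges weakly at the parametric rate to an efficient Gaussian limit. We show that this can fail under their conditions, and we determine the index sets for which it holds. We assume bounded time-independent covariates, separated examination times with regular densities and positive intensity, their kernel condition, and a tuning parameter of order $1/n$. Efficient weak convergence over a bounded class of continuous linear functionals then holds if and only if the class is pregaussian for the efficient information. For any other class, no regular estimator exists. The proof rests on a Bahadur representation of the whole coefficient function with remainder $o_p(n^{-1/2})$. The representation also gives confidence intervals with at least nominal asymptotic coverage for every continuous linear functional and, in Sobolev spaces, a conservative simultaneous confidence band.

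## 1. Introduction

In many cohort studies, subjects are examined only at occasional visits, so the onset of disease is located between two visits and never observed exactly. Such studies often record a curve or an image for each subject, together with scalar risk factors. The functional Cox model describes the effect of the curve through a coefficient function $\beta$. Inference on $\beta$ faces two obstacles. Recovering $\beta$ is an ill-posed inverse problem, and the nonparametric maximum likelihood estimator for the baseline converges only at the rate $n^{1/3}$.

Each obstacle has been studied on its own. For scalar covariates, Huang (1996) and Zeng et al. (2016) proved efficiency under interval censoring. For functional covariates under right censoring, Qu et al. (2016) obtained the optimal rate and Hao et al. (2021) obtained a Bahadur representation. Shang and Cheng (2015) gave such a representation in generalized functional linear models, assuming growth bounds on an eigensystem and a fourth-moment inequality. In functional linear regression, only sufficiently smooth functionals of $\beta$ are estimable at the parametric rate (Cai and Hall, 2006; Cardot et al., 2007); Mostafaiy (2026) gives recent confidence intervals for such functionals. With both obstacles present, Lou et al. (2026) developed a sieve estimator for subgroup analysis and proved asymptotic normality for its scalar coefficients.

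The closest work is that of Xu and Sang (2026), who introduced the estimator studied here. Their main result, Theorem 4, asserts efficient weak convergence over one particular set of linear functionals, and they attribute their inference for $\beta$ to bounded invertibility of the information operator. However, the block of that operator belonging to $\beta$ is dominated by a covariance operator and is therefore compact. We show that their index set can contain functionals with an infinite efficiency bound. This leaves open which index sets are admissible, and whether the estimator is efficient over all of them.

In this article, we answer both questions for bounded time-independent covariates, under the conditions of Section 4.2 and with a tuning parameter of order $1/n$. The estimator is efficient over every bounded class of continuous linear functionals for which any regular estimator exists. No Donsker or entropy condition is placed on the class. For the index set of Xu and Sang, the criterion is the convergence of an explicit series. The main step is a Bahadur representation that needs neither eigenfunction bounds nor a fourth-moment inequality. It also yields a simultaneous band for $\beta$ in Sobolev spaces, a conservative answer to a problem raised by Xu and Sang. With a larger tuning parameter, it gives the rate $o_p(n^{-3/8})$ for the centred linear predictor.

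Several of our tools are borrowed. Concavity of grouped-data loglikelihoods is due to Burridge (1981) and Pratt (1981), and localization by concavity follows Hjort and Pollard (1993). The diagonalization is that of Yuan and Cai (2010), and a tuning parameter of order $1/n$ is among those considered by Shang and Cheng (2015). Our treatment of the monotone estimator adapts the inverse-process idea of Groeneboom (1985) and ideas of Marshall (1970) and Kiefer and Wolfowitz (1976). That smoothing can give limit theorems beyond Donsker classes is known from density estimation (Radulović and Wegkamp, 2000; Giné and Nickl, 2008).

Sections 2 and 3 describe the model and the estimator. Section 4 gives the asymptotic theory, Section 5 applies it to inference, and Section 6 discusses its limits. Proofs are in the Supplementary Material that follows.

## 2. Data, Model and Likelihood

Let $T$ be the event time, $X$ a $p$-vector of time-independent covariates, and $Z$ a functional covariate on a compact set $\mathcal S$. We regard $W=(X,Z)$ as an element of $\mathbb L=\mathbb R^p\times L_2(\mathcal S)$. For $f=(f_1,f_2)\in\mathbb L$, write
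$$\eta(f)=f_1^\top X+\int_{\mathcal S}f_2(s)Z(s)\,ds .$$
The cumulative hazard of $T$ given $W$ is $\Lambda(t)\exp\{\eta(\zeta)\}$, where $\zeta=(\alpha,\beta)\in\mathbb H=\mathbb R^p\times\mathcal H$. Here $\mathcal H$ is a reproducing kernel Hilbert space whose kernel $K$ has positive eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$ and $L_2$-orthonormal eigenfunctions $\chi_j$. With $\varphi=\log\Lambda$ and $F(x)=1-\exp(-e^x)$, the model reads
$$\mathrm{pr}(T\le t\mid W)=F\{\eta(\zeta)+\varphi(t)\}.$$
True values carry the subscript 0. Centring $W$ only shifts $\varphi$ and does not change the estimator for $\zeta$, so we take $E(W)=0$.

A subject is examined at $M\ge1$ times $U_1<\cdots<U_M$ in $[\tau_0,\tau]$, where $0<\tau_0<\tau$. The examination schedule is independent of $T$ given $W$. It cuts $(0,\infty)$ into $M+1$ cells, and we observe the cell $(L,R]$ containing $T$. With $\varphi(0)=-\infty$ and $\varphi(\infty)=\infty$, the loglikelihood of one subject is
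$$l(\zeta,\varphi)=m\{\eta(\zeta)+\varphi(L),\ \eta(\zeta)+\varphi(R)\},\qquad m(x_1,x_2)=\log\{F(x_2)-F(x_1)\}.$$
We write $\mathbb P$ for the true law and $\mathbb P_n$ for the empirical measure of $n$ independent subjects.

## 3. Estimation Procedure

Let $J(f)$ be the squared $\mathcal H$-distance from $f_2$ to a fixed finite-dimensional subspace $\mathcal H_0$, and let $J(f,f')$ be the associated bilinear form. The estimator $\widehat\zeta=(\widehat\alpha,\widehat\beta)$ maximizes over $\mathbb H$ the penalized profile loglikelihood
$$\mathrm{pl}_n(\zeta)=\sup_\varphi\mathbb P_nl(\zeta,\varphi)-\gamma_nJ(\zeta).$$
The supremum is over nondecreasing $\varphi:[\tau_0,\tau]\to[-\infty,\infty]$, and $\gamma_n>0$ is deterministic. Xu and Sang (2026) give an EM algorithm for this estimator. They also confine $\alpha$ to a compact neighbourhood of $\alpha_0$. Our proof shows that $\widehat\alpha$ is consistent without this constraint, so the results below apply to either version.

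## 4. Theoretical Results

### 4.1 Score and Information Operators

Call an endpoint $L$ or $R$ *active* if it lies in $[\tau_0,\tau]$. For $u=(f,h)$, with $h$ a function on $[\tau_0,\tau]$, let $[u]=[f,h]$ be the vector with entries $\eta(f)+h(U)$, where $U$ runs over the one or two active endpoints. Let $\dot m$ and $-Q$ be the gradient and Hessian of $m$ in its active arguments at the true parameter. The score and information are
$$S(u)=\dot m^\top[u],\qquad \Gamma(u,u')=\mathbb P\{S(u)S(u')\}=\mathbb P([u]^\top Q[u']).$$
The last identity and $\mathbb PS(u)=0$ hold because the cell probabilities sum to one.

Let $h_f$ minimize $\mathbb P\{S(f,-h)^2\}$ over $h$. The efficient score, efficient information and penalized information norm are
$$\widetilde S(f)=S(f,-h_f),\qquad \mathcal I(f,f')=\mathbb P\{\widetilde S(f)\widetilde S(f')\},\qquad \|f\|_n^2=\mathcal I(f,f)+2\gamma_nJ(f).$$
Under the conditions below, $\mathbb H$ has a basis $(e_j)$ with $\mathcal I(e_j,e_k)=\delta_{jk}$ and $2J(e_j,e_k)=\rho_j\delta_{jk}$, where $0\le\rho_1\le\rho_2\le\cdots$. This is proved in Lemma 3 and is not an extra assumption. Writing $\zeta_0=\sum_j\zeta_{0j}e_j$, define the linear term and the shrinkage bias by
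$$\xi_n=\sum_j\frac{\mathbb P_n\widetilde S(e_j)}{1+\gamma_n\rho_j}\,e_j,\qquad B_n=-\sum_j\frac{\gamma_n\rho_j\zeta_{0j}}{1+\gamma_n\rho_j}\,e_j .$$

The dual space $\mathbb H^*$ contains the coordinates of $\alpha$, integrals of $\beta$ against $L_2$ functions, and point evaluations of $\beta$. For $b\in\mathbb H^*$, put
$$\sigma^2(b)=\sup_{f\ne0}\frac{b(f)^2}{\mathcal I(f,f)}=\sum_jb(e_j)^2,\qquad \sigma_n^2(b)=\sup_{f\neq0}\frac{b(f)^2}{\|f\|_n^2}=\sum_j\frac{b(e_j)^2}{1+\gamma_n\rho_j}.$$
The first quantity is the semiparametric efficiency bound for $b(\zeta)$ and may be infinite. The second is finite and at most $\sigma^2(b)$.

### 4.2 Regularity Conditions

Let $\mu$ be Lebesgue measure on $[\tau_0,\tau]$ plus counting measure on a finite, possibly empty, set of points, which we call atoms.

**Condition 1.** We have $\beta_0\in\mathcal H$ and $\Lambda_0(\tau_0)>0$, and $\Lambda_0$ has a continuous positive derivative on $[\tau_0,\tau]$.

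**Condition 2.** The norm $\|W\|_{\mathbb L}$ is bounded by a constant.

**Condition 3.** Every nonzero $f\in\mathbb H$ satisfies $\mathrm{var}\{\eta(f)\}>0$.

**Condition 4.** Successive examinations are at least $c_0>0$ apart. Given $W$, the times $U_1$ and $U_M$ have $\mu$-densities $g_1(t\mid W)$ and $g_2(t\mid W)$, and the pairs $(U_k,U_{k+1})$, $1\le k<M$, have intensity $g_3(u,v\mid W)$ with respect to $\mu\otimes\mu$. These three functions are bounded and have bounded variation in each time argument, uniformly in the other arguments. The examination intensity
$$q(t\mid W)=g_1(t\mid W)+\int g_3(u,t\mid W)\,\mu(du)$$
satisfies $\inf_tE\{q(t\mid W)\}>0$. On some fixed set of positive $\mu$-measure, $q(t\mid W)$ is itself bounded below by a positive constant.

**Condition 5.** The kernel $K$ is continuous, and $\kappa_j\lesssim j^{-2r}$ for some $r\ge1$.

Conditions 1–3 and 5 are those of Xu and Sang (2026), stated for time-independent $X$ on the examination window. Condition 4 differs from theirs. It permits but does not require an atom at $\tau$, and it asks for bounded variation in place of two continuous derivatives. On the other hand, it bounds the marginal intensity away from zero. Its last requirement follows from their assumption of an atom at $\tau$.

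### 4.3 Asymptotic Properties

We first expand the whole estimator. Let $a_n=[E\{\eta(B_n)^4\}]^{1/2}$.

**Theorem 1.** *Suppose that Conditions 1–5 hold and $n^{-1}\lesssim\gamma_n\lesssim n^{-2/3}$. Then $\widehat\zeta$ exists with probability tending to one, and*
$$\|\widehat\zeta-\zeta_0-\xi_n-B_n\|_n=o_p(n^{-1/2})+O_p(a_n),\qquad \|B_n\|_n+a_n=o(\gamma_n^{1/2}).$$
*In particular, if $\gamma_n\asymp n^{-1}$, then*
$$\|\widehat\zeta-\zeta_0-\xi_n\|_n=o_p(n^{-1/2}).\tag{1}$$

For larger $\gamma_n$ in this range, the remainder is still $o_p(n^{-1/2})$ if
$$E\{\eta(f)^4\}\lesssim[E\{\eta(f)^2\}]^2\qquad(f\in\mathbb H),\tag{2}$$
because then $a_n=o(\gamma_n)$.

**Corollary 1.** *Under Conditions 1–5 and $\gamma_n\asymp n^{-(2r+1)/(2r+2)}$,*
$$[\mathbb P\{\eta(\widehat\zeta-\zeta_0)^2\}]^{1/2}=o_p\{n^{-(2r+1)/(4r+4)}\}=o_p(n^{-3/8}).$$

Thus the centred linear predictor is not held back by the overall rate $n^{-1/3}$ in Theorem 3 of Xu and Sang (2026).

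Now let $\mathcal V$ be a bounded subset of $\mathbb H^*$, and view $\Phi_n(b)=b(\widehat\zeta-\zeta_0)$ as an element of $l^\infty(\mathcal V)$. We call $\mathcal V$ *pregaussian* if $\sigma(b)<\infty$ on $\mathcal V$ and the process
$$G(b)=\sum_jb(e_j)z_j,\qquad z_j\text{ independent }N(0,1),$$
has a tight version in $l^\infty(\mathcal V)$.

An estimator for $\{b(\zeta):b\in\mathcal V\}$ is *regular* if $n^{1/2}$ times its error has the same tight weak limit in $l^\infty(\mathcal V)$ under every sequence $(\zeta_0,\varphi_0)+n^{-1/2}(f,h)$ with $f\in\mathbb H$ and $h\in C^1[\tau_0,\tau]$. The following is our main result.

**Theorem 2.** *Suppose that Conditions 1–5 hold and $\gamma_n\asymp n^{-1}$. For any bounded $\mathcal V\subset\mathbb H^*$, the following are equivalent:*

*(i) $\mathcal V$ is pregaussian;*

*(ii) $\sigma(b)<\infty$ on $\mathcal V$, and $n^{1/2}\Phi_n$ converges weakly in $l^\infty(\mathcal V)$ to a tight limit;*

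*(iii) some estimator for $\{b(\zeta):b\in\mathcal V\}$ is regular.*

*In that case the limit is $G$, and $\{b(\widehat\zeta):b\in\mathcal V\}$ is regular and efficient. If (i) and (2) hold, then $n^{1/2}\{\Phi_n(b)-b(B_n)\}$ converges weakly to $G$ for all $n^{-1}\lesssim\gamma_n\lesssim n^{-2/3}$.*

The necessity of (i) comes from the convolution theorem. The substance of Theorem 2 is that (i) suffices, for one estimator whose tuning does not depend on $\mathcal V$.

The index set of Xu and Sang (2026) is
$$\mathcal V_0=\{\langle y,\cdot\rangle_{\mathbb L}:y=(y_1,y_2),\ |y_1|\le1,\ \|y_2\|_{\mathcal H}\le1\}.$$
For $y\in\mathbb L$, let $\bar\sigma^2(y)=\sup_{0\neq f\in\mathbb H}\langle y,f\rangle_{\mathbb L}^2/\mathrm{var}\{\eta(f)\}$. This quantity involves neither the examination scheme nor the true parameter. Let $\mathbf i_1,\ldots,\mathbf i_p$ be the standard basis of $\mathbb R^p$.

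**Corollary 2.** *Under Conditions 1–5, $\mathcal V_0$ is pregaussian if and only if*
$$\sum_{k=1}^p\bar\sigma^2(\mathbf i_k,0)+\sum_j\kappa_j\,\bar\sigma^2(0,\chi_j)<\infty.\tag{3}$$
*This requires $\sum_j\kappa_j^{1/2}<\infty$. Hence, for the first-order Sobolev space on $[0,1]$, (3) fails for every covariate distribution satisfying Conditions 2 and 3.*

**Example 1.** Take the functional covariate in the simulations of Xu and Sang (2026), without truncating its series. Let $\psi_1=1$, $\psi_{j+1}(s)=\sqrt2\cos(j\pi s)$ and $Z=\sum_jj^{-v/2}\omega_j\psi_j$, where $v>1$ and the $\omega_j$ are independent $\mathrm{Unif}(-3,3)$. Let $X$ be bounded and independent of $Z$, with nonsingular covariance, and let $\mathcal H$ be the second-order Sobolev space on $[0,1]$. Conditions 2, 3 and 5 hold, and
$$\bar\sigma^2(0,y_2)=\tfrac13\sum_jj^v\langle y_2,\psi_j\rangle^2 .$$
By Parseval's identity, the second sum in (3) equals $\frac13\sum_jj^v\sup_{\|y_2\|_{\mathcal H}\le1}\langle y_2,\psi_j\rangle^2$. The supremum has exact order $j^{-4}$: integrate by parts twice for the upper bound, and take $y_2$ proportional to $\psi_j$ for the lower bound. Therefore (3) holds if and only if $v<3$.

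For $v\ge3$, the single functional $\int_0^1s\beta(s)\,ds$, which belongs to $\mathcal V_0$, has an infinite efficiency bound. Indeed, $\int_0^1 s\psi_{j+1}(s)\,ds=-2\sqrt2/(j\pi)^2$ for odd $j$. This holds for any examination scheme, because even exact observation of $T$ gives information at most $E\{\eta(f)^2\}$ in the direction $f$. Theorem 4 and Corollary 2 of Xu and Sang (2026) therefore do not hold without a further hypothesis.

## 5. Statistical Inference

Following Murphy and van der Vaart (2000), we obtain standard errors from the curvature of the profile likelihood. Define
$$\widehat\sigma_n(b)=n^{1/2}\sup\left[\,|b(\zeta-\widehat\zeta)|:\ 2n\{\mathrm{pl}_n(\widehat\zeta)-\mathrm{pl}_n(\zeta)\}\le1\right],$$
and let $b_s(\zeta)=\beta(s)$.

**Theorem 3.** *Suppose that Conditions 1–5 hold and $\gamma_n\asymp n^{-1}$.*

*(i) We have $\sup_{b\ne0}|\widehat\sigma_n(b)/\sigma_n(b)-1|=o_p(1)$.*

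*(ii) For every nonzero $b\in\mathbb H^*$ and every $x>0$,*
$$\liminf_{n\to\infty}\mathrm{pr}\{|\Phi_n(b)|\le xn^{-1/2}\widehat\sigma_n(b)\}\ge\mathrm{pr}\{|N(0,1)|\le x\}.$$
*If $\sigma(b)<\infty$, the probability converges to the right-hand side.*

*(iii) If $\mathcal H$ is a Sobolev space of positive integer order on $[0,1]$, then*
$$\mathrm{pr}\left\{|\widehat\beta(s)-\beta_0(s)|\le\widehat\sigma_n(b_s)(3n^{-1}\log n)^{1/2}\text{ for all }s\in[0,1]\right\}\to1 .$$

The interval in (ii) can thus be used without knowing whether the functional is estimable at the parametric rate.

## 6. Discussion

Under Conditions 1–5 and with $\gamma_n\asymp n^{-1}$, the penalized estimator is efficient over every bounded class of linear functionals that admits a regular estimator. The family of index sets in Theorem 2 therefore cannot be enlarged.

In one respect our setting is narrower than that of Xu and Sang (2026), who allow $X$ to vary with time. Our proof uses joint concavity in $(\zeta,\log\Lambda)$ and does not cover that case. We also require a positive examination intensity and a deterministic tuning parameter no smaller in order than $1/n$. The coverage statements hold at each fixed true parameter, and the band is conservative. An exactly calibrated band remains an open problem.

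## Supplementary Material

Throughout, Conditions 1–5 hold and $n^{-1}\lesssim\gamma_n\lesssim n^{-2/3}$. We write $\varepsilon_n=n^{-1/3}$, and $c,C$ denote positive constants that do not depend on $n$. The $L_2(\mu)$ norm is $\|\cdot\|_\mu$, and $\|h\|_{BV}$ is $\sup|h|$ plus the total variation of $h$. We may assume $c_0<\tau-\tau_0$ and $\gamma_n\le1$. Outer probability is used where needed, and VW stands for van der Vaart and Wellner (1996).

### S.1 Likelihood and Information

**Lemma 1.** *The function $m$ has a negative definite Hessian on $\{x_1<x_2\}$. The functions $m(-\infty,\cdot)$ and $m(\cdot,\infty)$ have negative second derivatives.*

*Proof.* Let $\pi=F(x_2)-F(x_1)$. The function $k=(\log F')'=1-e^x$ is strictly decreasing, and $\bar k=\{F'(x_2)-F'(x_1)\}/\pi$ is a weighted average of $k$ over $(x_1,x_2)$. Differentiation gives $m_{12}=F'(x_1)F'(x_2)/\pi^2\ge0$ and
$$m_{11}+m_{12}=F'(x_1)\{\bar k-k(x_1)\}/\pi<0,\qquad m_{22}+m_{12}=F'(x_2)\{k(x_2)-\bar k\}/\pi<0 .$$
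Diagonal dominance proves the first claim. The same formulas with $F'(\pm\infty)=0$ prove the second. ∎

Consequently, $m$ is strongly concave and has three bounded derivatives on each convex set $\{|x_1|,|x_2|\le A,\ x_2-x_1\ge1/A\}$, and likewise when only one argument is active. The true argument $[\zeta_0,\varphi_0]$ lies in such a set. Each cell has conditional probability at least $c$, so for $u=(f,h)$,
$$\Gamma(u,u)\asymp\mathbb P|[u]|^2\asymp E\int\{\eta(f)+h(t)\}^2q(t\mid W)\,\mu(dt).\tag{S1}$$

**Lemma 2.** *We have $\mathcal I(f,f)\asymp E\{\eta(f)^2\}$ and*
$$\Gamma\{(0,h),(f,h')\}=\int h\,\{d\cdot h'+\mathcal T(f,h')\}\,d\mu,\tag{S2}$$
*where the function $d$ satisfies $d\ge c$ and $\|d\|_{BV}\le C$, and the linear map $\mathcal T$ satisfies*
$$\|\mathcal T(f,h')\|_{BV}\le C\{\mathcal I(f,f)^{1/2}+\|h'\|_\mu\}.$$
*Moreover, $h_f$ has a version that is linear in $f$ and satisfies $\|h_f\|_{BV}\le C\mathcal I(f,f)^{1/2}$.*

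*Proof.* By (S1), $\Gamma\{(0,h),(0,h)\}\asymp\|h\|_\mu^2$. Hence the projection $h_f$ exists, and both $\|h_f\|_\mu^2$ and $\mathcal I(f,f)$ are at most $CE\{\eta(f)^2\}$. Restricting the integral in (S1) to the set on which $q(t\mid W)\ge c$ gives $\mathcal I(f,f)\ge c\,\mathrm{var}\{\eta(f)\}$.

For a cell $(u,v]$, let $\bar Q(u,v)$ be $Q$ multiplied by the true probability of the cell given $W$. Suppressing $W$, set
$$d_0(t)=g_1(t)\bar Q(0,t)+g_2(t)\bar Q(t,\infty)+\int\{g_3(t,s)\bar Q_{11}(t,s)+g_3(s,t)\bar Q_{22}(s,t)\}\,\mu(ds),$$
$$d_1(t,s)=g_3(t,s)\bar Q_{12}(t,s)+g_3(s,t)\bar Q_{12}(s,t).$$
Then (S2) holds with $d=E(d_0)$ and
$$\mathcal T(f,h')(t)=E\Big[d_0(t)\eta(f)+\int d_1(t,s)\{\eta(f)+h'(s)\}\,\mu(ds)\Big].$$
On the cells allowed by Condition 4, $\bar Q$ is bounded and Lipschitz in the active endpoints, with diagonal entries at least $c$. Thus $d_0$ and $d_1(\cdot,s)$ have uniformly bounded $BV$ norms, and $d\ge cE(q)$. This gives the bounds on $d$ and $\mathcal T$. Finally, the normal equations for the projection give $h_f=\mathcal T(f,-h_f)/d$ almost everywhere, and we take the right-hand side as the version. ∎

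Let $V$ and $Y$ be the random elements of $\mathbb H$ defined by $\langle V,f\rangle_n=\eta(f)$ and $\langle Y,f\rangle_n=\widetilde S(f)$. Then $\xi_n=\mathbb P_nY$ and $E(Y)=0$. Also,
$$E\langle Y,f\rangle_n^2\le\|f\|_n^2,\qquad E\langle V,f\rangle_n^2\le C\|f\|_n^2,\qquad \langle B_n,f\rangle_n=-2\gamma_nJ(\zeta_0,f).\tag{S3}$$
Define
$$N_n=\sum_j\frac1{1+\gamma_n\rho_j},\qquad \nu_n=\sum_j\frac{\|e_j\|_{\mathbb L}^2}{1+\gamma_n\rho_j}.$$

**Lemma 3.** *The basis $(e_j)$ exists, and $\|f\|_{\mathbb H}\le C\gamma_n^{-1/2}\|f\|_n$. Furthermore:*

*(a) $N_n=o(\gamma_n^{-1/(2r+1)})=o(n^{1/3})$ and $\nu_n=o(\gamma_n^{-1})=o(n)$;*

*(b) $\|B_n\|_n+a_n=o(\gamma_n^{1/2})$ and $\|B_n\|_{\mathbb L}=o(1)$;*

*(c) $E\|V\|_n^2\le CN_n$, $E\|\xi_n\|_n^2=N_n/n$ and $E\|\xi_n\|_{\mathbb L}^2\le\nu_n/n$;*

*(d) $\|V\|_n^2+\|Y\|_n^2\le C\nu_n$ and $E(\|V\|_n^4+\|Y\|_n^4)\le C\nu_n$.*

*Proof.* The form $\mathcal I$ is bounded on $\mathbb H$ and positive definite on the finite-dimensional null space of $J$. Hence $\mathcal I(f,f)+2J(f)\asymp\|f\|_{\mathbb H}^2$, which gives the norm inequality. Let $\iota:\mathbb H\to\mathbb L$ be the inclusion and $\Sigma$ the covariance operator of $W$. Since $\mathcal I(f,f)\asymp\|\Sigma^{1/2}\iota f\|_{\mathbb L}^2$, the form $\mathcal I$ is compact and positive definite relative to $\mathcal I+2J$. The spectral theorem gives the basis, with eigenvalues $(1+\rho_j)^{-1}$.

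(a) The ordered eigenvalues of $\Sigma$ are summable, hence $o(j^{-1})$. The singular value inequality $s_{2j-1}(\Sigma^{1/2}\iota)\le s_j(\Sigma^{1/2})s_j(\iota)$ then gives $(1+\rho_j)^{-1}=o(j^{-2r-1})$. The bound on $N_n$ follows from
$$(1+\gamma_n\rho_j)^{-1}\le\min[1,\{\gamma_n(1+\rho_j)\}^{-1}].$$
Since $\iota$ is Hilbert–Schmidt, $\sum_j\|e_j\|_{\mathbb L}^2/(1+\rho_j)<\infty$. Dominated convergence gives $\gamma_n\nu_n\to0$.

(b) As $\sum_j\rho_j\zeta_{0j}^2<\infty$, dominated convergence gives
$$\gamma_n^{-1}\|B_n\|_n^2=\sum_j\frac{\gamma_n\rho_j}{1+\gamma_n\rho_j}\,\rho_j\zeta_{0j}^2\to0 .$$
Therefore $\|B_n\|_{\mathbb L}\le C\|B_n\|_{\mathbb H}\to0$, and $a_n\le C\|B_n\|_{\mathbb L}\|B_n\|_n=o(\gamma_n^{1/2})$.

(c) The first two claims follow by expansion in the basis. The number $\nu_n$ is the squared Hilbert–Schmidt norm of $\iota$ on $(\mathbb H,\|\cdot\|_n)$. Thus (S3) gives $E\|Y\|_{\mathbb L}^2\le\nu_n$, which is the third claim. In the same way, $E\|V\|_{\mathbb L}^2\le C\nu_n$.

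(d) We have $|\eta(f)|\le C\|f\|_{\mathbb L}\le C\nu_n^{1/2}\|f\|_n$, so $\|V\|_n^2\le C\nu_n$. Next,
$$\|V\|_n^2=\langle V,W\rangle_{\mathbb L}\le C\|V\|_{\mathbb L},$$
so $E\|V\|_n^4\le CE\|V\|_{\mathbb L}^2\le C\nu_n$. This bound is what replaces a fourth-moment assumption. Lemma 2 gives $\|Y\|_n\le C(1+\|V\|_n)$, and $\nu_n\ge c$, so the same bounds hold for $Y$. ∎

### S.2 Empirical Process Bounds

By Lemma 3, we can choose a deterministic $r_n\le\varepsilon_n$ with $n^{-1/2}+a_n=o(r_n)$ and $r_n\nu_n^{1/2}\to0$. Consider the random ball
$$\Theta_n=\{\zeta=\zeta_0+\Delta:\ \Delta=\xi_n+B_n+\varrho,\ \|\varrho\|_n\le r_n\}.$$
Until the end of Section S.4, all $O_p$ and $o_p$ terms are uniform over $\zeta\in\Theta_n$. We write $\mathrm{Rem}_n$ for any quantity bounded by
$$o_p(n^{-1/2})+O_p(a_n)+o_p(1)\|\varrho\|_n .$$

**Lemma 4.** *We have $\|\Delta\|_{\mathbb L}=o_p(1)$, $\|\Delta\|_n=O_p(\varepsilon_n)$ and $\sup_{\|f\|_n\le1}\mathbb P_n\eta(f)^2=O_p(1)$. If $w$ is the sum of the entries of $Q$, then*
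$$\{\mathbb P_n\eta(\Delta)^4\}^{1/2}+\|(\mathbb P_n-\mathbb P)\{w\,\eta(\Delta)V\}\|_n=\mathrm{Rem}_n.\tag{S4}$$

*Proof.* The first two claims follow from Lemma 3. Let $A_i=w_iV_i\otimes V_i-E(wV\otimes V)$. By Lemma 3(d), $E\|A_i\|_{HS}^2\le C\nu_n$, so $\|n^{-1}\sum_iA_i\|_{HS}=o_p(1)$. Since $c\le w\le C$, the third claim follows from (S3). For (S4), we treat the three parts of $\Delta$ separately.

For $\varrho$, we have $\{\mathbb P_n\eta(\varrho)^4\}^{1/2}\le C\nu_n^{1/2}r_n\{\mathbb P_n\eta(\varrho)^2\}^{1/2}$. Both terms in (S4) are therefore $o_p(1)\|\varrho\|_n$.

For $B_n$, the first term is $O_p(a_n)$. The second has mean square at most
$$Cn^{-1}E\{\|V\|_n^2\eta(B_n)^2\}\le Cn^{-1}\nu_n^{1/2}a_n=o(n^{-1/2}a_n),$$
so it is $o_p(n^{-1/2}+a_n)$.

For $\xi_n$, the value of $\eta(\xi_n)$ for subject 1 is $n^{-1}\sum_j\langle Y_j,V_1\rangle_n$. Separate the term $j=1$, and condition on subject 1 in the remaining sum. By (S3) and Lemma 3(d),
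$$E\,\mathbb P_n\eta(\xi_n)^4\le Cn^{-4}(\nu_n^3+n\nu_n^2+n^2\nu_n)=o(n^{-1}).$$
The second term in (S4) is the norm of $n^{-2}\sum_{i,j}A_iY_j$. The part with $i\ne j$ is a degenerate $U$-statistic, whose mean square is at most
$$2n^{-2}E\|A_1Y_2\|_n^2\le2n^{-2}E\|A_1\|_{HS}^2\le C\nu_n/n^2.$$
The part with $i=j$ has variance at most $C\nu_n^2/n^3$. Its mean is $n^{-1}E(w\langle V,Y\rangle_nV)$, which has norm at most $C\nu_n^{1/2}/n$ by (S3) and the Cauchy–Schwarz inequality. Since $\nu_n=o(n)$, the whole sum is $o_p(n^{-1/2})$. ∎

For a Hilbert-valued function $\Xi$ of an observation, and with $U=L$ or $U=R$, we shall use
$$E\sup_I\|(\mathbb P_n-\mathbb P)\{\Xi1_I(U)\}\|^2\le Cn^{-1}E\|\Xi\|^2,\tag{S5}$$
where $I$ ranges over intervals. To obtain it, symmetrize, order the subjects by $U$, and apply Doob's inequality conditionally on the data.

**Lemma 5.** *Let $U=L$ or $U=R$, and let $k=1$ or $2$. Let $\Psi_n$ be a Hilbert-valued function of an observation that vanishes when $U$ is inactive. Suppose that $\|\Psi_n\|\le\bar\Psi_n(W)$ and $E(\bar\Psi_n^2)\le c_n^2$. For fixed $A$, uniformly over $\delta=\varphi-\varphi_0$ with $\varphi$ nondecreasing and $|\varphi|\le A$,*
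$$\|(\mathbb P_n-\mathbb P)\{\Psi_n\delta(U)^k\}\|\le O_p(c_n)(\varepsilon_n^2+\varepsilon_n\|\delta\|_\mu).$$

*Proof.* Each atom contributes at most $O_p(c_nn^{-1/2})\|\delta\|_\mu$, so we may suppose that $\Psi_n=0$ when $U$ is an atom. Enlarge $A$ so that $|\varphi_0|\le A$. Then
$$\delta(t)^k=\int_{-A}^Ak\{y-\varphi_0(t)\}^{k-1}\left[1\{\varphi(t)>y\}-1\{\varphi_0(t)>y\}\right]dy .$$
Up to a sign, the square bracket is the indicator of an interval $I_y$. One endpoint of $I_y$ is the deterministic point $t_y=\inf\{t:\varphi_0(t)>y\}$, where $\inf\emptyset=\tau$. For $t\in I_y$, we have $c|t-t_y|\le|y-\varphi_0(t)|\le|\delta(t)|$. Hence
$$\int|I_y|^2dy=2\int\!\!\int_{I_y}|t-t_y|\,dt\,dy\le C\|\delta\|_\mu^2.\tag{S6}$$
Let
$$\Omega(y)=\sup_I\frac{\|(\mathbb P_n-\mathbb P)[\Psi_n\{y-\varphi_0(U)\}^{k-1}1_I(U)]\|}{\varepsilon_n^2+\varepsilon_n|I|},$$
where $I$ ranges over intervals with endpoint $t_y$. By (S5) and the boundedness of $q$, the supremum of the numerator over $|I|\le2^j\varepsilon_n$ has mean square at most $Cc_n^22^j\varepsilon_n/n=Cc_n^22^j\varepsilon_n^4$. Summing over dyadic ranges of $|I|$ gives $E\{\Omega(y)^2\}\le Cc_n^2\sum_{j\ge0}2^{-j}$.

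The quantity to be bounded is at most $2\int_{-A}^A\Omega(y)(\varepsilon_n^2+\varepsilon_n|I_y|)\,dy$. The Cauchy–Schwarz inequality and (S6) complete the proof. ∎

### S.3 The Estimator for the Baseline

Let $t_-=\min_iR_i$ and $t_+=\max_iL_i$. With probability tending to one, $t_-<t_+$. Call the observed endpoints in $[t_-,t_+]$ *knots*. Setting $\varphi=-\infty$ before $t_-$ and $\varphi=\infty$ after $t_+$ can only increase the likelihood.

For fixed $\zeta$, a maximizer $\widehat\varphi$ of this form exists by compactness. It is finite at all knots, since the maximal likelihood is positive. We take it to be constant from each knot until the next. Let $\bar\varphi$ agree with $\widehat\varphi$ on $[t_-,t_+]$ and be extended by its end values to $[\tau_0,\tau]$. Put $\delta=\bar\varphi-\varphi_0$.

**Lemma 6.** *We have $\sup|\bar\varphi|=O_p(1)$. With probability tending to one, $\bar\varphi(v)-\bar\varphi(u)\ge c$ for all $\zeta\in\Theta_n$ and all $v-u\ge c_0$. Only $O_p(1)$ subjects have an active endpoint outside $[t_-,t_+]$.*

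*Proof.* We first prove consistency in the interior. Let $\pi_\varphi=\exp l(\zeta_0,\varphi)$ and $\pi_0=\pi_{\varphi_0}\ge c$. Concavity of the logarithm and the definition of $\widehat\varphi$ give
$$\mathbb P_n\log\frac{e^{l(\zeta,\widehat\varphi)}+e^{l(\zeta,\varphi_0)}}{2e^{l(\zeta,\varphi_0)}}\ge0 .$$
Since $F$ is Lipschitz and $\|\Delta\|_{\mathbb L}=o_p(1)$, replacing $\zeta$ by $\zeta_0$ changes the left side by $o_p(1)$.

The function $\log\{(\pi_\varphi+\pi_0)/(2\pi_0)\}$ is bounded and uniformly continuous in $F\{\varphi(L)\}$ and $F\{\varphi(R)\}$. Bracketing of monotone functions (VW, Theorem 2.7.5) shows that these functions form a Glivenko–Cantelli class. Thus $\mathbb P\log\{(\pi_{\widehat\varphi}+\pi_0)/(2\pi_0)\}\ge-o_p(1)$. Pinsker's inequality for the cell probabilities, with $M$ bounded, yields
$$\mathbb P\sum_{k=1}^M\left|F\{\eta(\zeta_0)+\widehat\varphi(U_k)\}-F\{\eta(\zeta_0)+\varphi_0(U_k)\}\right|=o_p(1).$$
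As $E(q)\ge c$, it follows that $\widehat\varphi$ is consistent in $\mu$-measure. By monotonicity, it is uniformly consistent on compact subsets of $(\tau_0,\tau)$. Comparing its values at $u+c_0/3$ and $u+2c_0/3$ proves the second claim.

Next, condition on all covariates and examination times, and order the subjects by $U_1$. The events $T\le U_1$ are independent and have probability at least $c$. Comparison with an independent Bernoulli$(c)$ sequence and the strong law give, uniformly in $u$,
$$\#\{i:U_{1i}\le u\}\le O_p(1)\max[1,\#\{i:R_i\le u\}].\tag{S7}$$
Taking $u<t_-$ shows that $O_p(1)$ subjects have an active endpoint before $t_-$.

To bound $y=\widehat\varphi(t_-)$ from below, suppose that $y<\varphi_0(\tau_0)-1$, and let $u$ be the last knot at which $\widehat\varphi=y$. By consistency, we may assume $\widehat\varphi(\tau_0+c_0/2)\ge\varphi_0(\tau_0)$, so $u<\tau_0+c_0/2$. Slightly raising $\widehat\varphi$ at all knots up to $u$ preserves monotonicity. Hence, at the fitted arguments,
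$$\sum_{i:R_i\le u}m_2\le\sum_{i:t_-\le L_i\le u}|m_1| .$$
On the left, $L_i=0$ and $m_2=F'/F\ge c$, because $F'/F$ is positive and decreasing. On the right, $R_i\ge\tau_0+c_0$, so the fitted cell probability is at least $c$ and $|m_1|\le C\sup_{|x-y|\le C}F'(x)$. By (S7), the reciprocal of this supremum is $O_p(1)$. Since $F'$ vanishes at infinity, $y\ge-O_p(1)$.

For the upper end, reverse time in the last two paragraphs. Use $U_M$, the events $T>U_M$, and the fact that $F'/(1-F)$ is positive and increasing. ∎

Let $D(u)$ be the derivative of $\mathbb P_nl$ at $(\zeta,\widehat\varphi)$ in the direction $u$, with infinite values of $\widehat\varphi$ held fixed. By Lemma 6, the gradient of each subject is uniformly $O_p(1)$ at both $\widehat\varphi$ and $\bar\varphi$, and the two differ for only $O_p(1)$ subjects. Therefore
$$D(u)=\mathbb P_n\{\nabla m([\zeta,\bar\varphi])^\top[u]\}+O_p(n^{-1})\max_i|[u]_i|.\tag{S8}$$
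Define the linear functional $\mathcal R$ by
$$D(u)=\mathbb P_nS(u)-\Gamma\{u,(\Delta,\delta)\}+\mathcal R(u).\tag{S9}$$
Taylor expansion of (S8), justified by Lemma 6, gives
$$|\mathcal R(u)|\le|(\mathbb P_n-\mathbb P)([u]^\top Q[\Delta,\delta])|+O_p(1)\,\mathbb P_n(|[u]|\,|[\Delta,\delta]|^2)+O_p(n^{-1})\max_i|[u]_i|.\tag{S10}$$

The monotonicity constraint prevents $D(0,h)$ from vanishing exactly. Part (c) of the next lemma shows that it is nevertheless negligible.

**Lemma 7.** *The following hold.*

*(a) $\|\delta\|_\mu^2+\mathbb P_n|[0,\delta]|^2=O_p(\varepsilon_n^2)$.*

*(b) $\sup_{\|h\|_{BV}\le1}|\mathcal R(0,h)|=o_p(n^{-1/2})$ and $\sup_{\|f\|_n\le1}|\mathcal R(f,0)|=\mathrm{Rem}_n$.*

*(c) $\sup_{\|h\|_{BV}\le1}|D(0,h)|=o_p(n^{-1/2})$.*

*Proof.* (a) The constraint set is convex, so $D(0,\delta)\ge0$. By (S8) and strong concavity between $[\zeta,\varphi_0]$ and $[\zeta,\bar\varphi]$,
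$$\mathbb P_n|[0,\delta]|^2\le O_p(1)\left\{|\mathbb P_nS(0,\delta)|+\mathbb P_n(|\eta(\Delta)|\,|[0,\delta]|)+n^{-1}\right\}.$$
Lemma 4 gives $\mathbb P_n\eta(\Delta)^2=O_p(\varepsilon_n^2)$. Lemma 5 shows that $\mathbb P_nS(0,\delta)$ and $(\mathbb P_n-\mathbb P)|[0,\delta]|^2$ are both $O_p(1)(\varepsilon_n^2+\varepsilon_n\|\delta\|_\mu)$. Absorb the middle term by the Cauchy–Schwarz inequality and use (S1). This gives
$$\|\delta\|_\mu^2+\mathbb P_n|[0,\delta]|^2\le O_p(1)(\varepsilon_n^2+\varepsilon_n\|\delta\|_\mu),$$
which proves (a).

(b) Both $\mathcal R(0,\cdot)$ and $D(0,\cdot)$ are integrals against finite signed measures. By the Jordan decomposition of $h$, it suffices, here and in (c), to consider indicators $h=1_I$ of intervals.

Take $u=(0,1_I)$ in (S10). The last two terms are $O_p(\varepsilon_n^2)$. In the first term, the part involving $\Delta$ is at most $\|\Delta\|_nO_p\{(N_n/n)^{1/2}\}=o_p(n^{-1/2})$, by (S5). The part involving $\delta$ is indexed by sums of products of fixed bounded functions, interval indicators and differences of bounded monotone functions. These form a Donsker class (VW, Theorem 2.7.5 and Examples 2.10.7 and 2.10.8). The relevant members have $L_2(\mathbb P)$ norm $O_p(\varepsilon_n)$, so this part is $o_p(n^{-1/2})$ by asymptotic equicontinuity.

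Now take $u=(f,0)$ with $\|f\|_n\le1$. The terms of (S10) involving $\Delta$ are $\mathrm{Rem}_n$, by Lemma 4 and the Cauchy–Schwarz inequality. The last term is $O_p(\nu_n^{1/2}/n)=o_p(n^{-1/2})$. With $\mathbf 1$ a vector of ones, the terms involving $\delta$ are bounded by
$$\|(\mathbb P_n-\mathbb P)(V\mathbf 1^\top Q[0,\delta])\|_n+O_p(1)\,\mathbb P_n(\|V\|_n|[0,\delta]|^2).$$
Since $V$ depends only on $W$ and $q$ is bounded, $\mathbb P(\|V\|_n|[0,\delta]|^2)\le CN_n^{1/2}\|\delta\|_\mu^2$. Apply Lemma 5 with $c_n=CN_n^{1/2}$, for $k=1$ and $k=2$. The last display is then $O_p(N_n^{1/2}\varepsilon_n^2)$, which is $o_p(n^{-1/2})$ because $N_n=o(n^{1/3})$.

(c) Raising $\widehat\varphi$ on $[t,\tau]$ is feasible, so $D(0,1_{[t,\tau]})\le0$. We need a matching lower bound, uniformly in $t$.

The value on any level set of $\bar\varphi$ can be moved in both directions, so $D(0,\cdot)$ vanishes at its indicator. Let $I_0$ be the level set containing $t$, and let $y$ be its level. Put $I_+=I_0\cap[t,\tau]$ and $I_-=I_0\setminus I_+$. Then
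$$D(0,1_{[t,\tau]})=D(0,1_{I_+})=-D(0,1_{I_-}).$$
Because $\varphi_0'\ge c$, we have $|I_0|^3\le C\|\delta\|_\mu^2=o_p(1)$. We may therefore assume that $I_0$ contains at most one atom. By (S2), (S9) and (b), for $I=I_\pm$,
$$D(0,1_I)=\mathbb P_nS(0,1_I)+\int_I\{d\cdot(\varphi_0-y)-\mathcal T(\Delta,\delta)\}\,d\mu+o_p(n^{-1/2}).\tag{S11}$$
In $\mathbb P_nS(0,1_I)$, an atom contributes $O_p(n^{-1/2})$, and the rest is $o_p(n^{-1/2})$ by asymptotic equicontinuity. Put $\omega=\max\{\varepsilon_n,\sup|\mathcal T(\Delta,\delta)|\}$, which is $O_p(\varepsilon_n)$, and put $A=2/\inf d$. There are three cases.

1. If $\varphi_0(t)\ge y+A\omega$, the integrand in (S11) is at least $\varepsilon_n$ on $I_+$. At an atom, this outweighs the $O_p(n^{-1/2})$ score term. Hence $D(0,1_{I_+})\ge-o_p(n^{-1/2})$.
2. If $\varphi_0(t)\le y-A\omega$, the integrand is at most $-\varepsilon_n$ on $I_-$. In the same way, $-D(0,1_{I_-})\ge-o_p(n^{-1/2})$.
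3. Otherwise, use whichever of $I_\pm$ contains no atom. The integrand is nonnegative on $I_+$ and nonpositive on $I_-$, except within distance $C\omega$ of $t$, where its size is at most $C\omega$. That exceptional part contributes $O_p(\varepsilon_n^2)$.

In every case $D(0,1_{[t,\tau]})\ge-o_p(n^{-1/2})$. Since $D(0,\cdot)$ is supported on the knots, the bound for all intervals follows by taking differences. ∎

### S.4 Proofs of Theorem 1 and Corollary 1

Define $\mathcal G(\zeta)\in\mathbb H$ by $\langle\mathcal G(\zeta),f\rangle_n=D(f,0)-2\gamma_nJ(\zeta,f)$. By Lemma 1, the penalized loglikelihood is jointly concave in $\zeta$ and the values of $\varphi$ at the knots. Together with the optimality of $\widehat\varphi$, this shows that $\mathrm{pl}_n$ is concave and that
$$\mathrm{pl}_n(\zeta')\le\mathrm{pl}_n(\zeta)+\langle\mathcal G(\zeta),\zeta'-\zeta\rangle_n\qquad(\zeta'\in\mathbb H).\tag{S12}$$

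The definition of $h_f$ gives $\Gamma\{(f,-h_f),(\Delta,\delta)\}=\mathcal I(f,\Delta)$. Writing $D(f,0)=D(f,-h_f)+D(0,h_f)$ and using (S3) and (S9), we obtain
$$\langle\mathcal G(\zeta),f\rangle_n=\langle\xi_n+B_n-\Delta,f\rangle_n+\mathcal R(f,0)-\mathcal R(0,h_f)+D(0,h_f).$$
Since $\|h_f\|_{BV}\le C\|f\|_n$, Lemma 7 gives, uniformly on $\Theta_n$,
$$\|\mathcal G(\zeta)+\varrho\|_n\le o_p(n^{-1/2})+O_p(a_n)+o_p(1)\|\varrho\|_n.\tag{S13}$$

With probability tending to one, therefore, $\langle\mathcal G(\zeta),\varrho\rangle_n<0$ on the whole sphere $\|\varrho\|_n=r_n$. By (S12), every point outside $\Theta_n$ then has a smaller value of $\mathrm{pl}_n$ than its radial projection onto $\Theta_n$. The function $\mathrm{pl}_n$ is concave and locally bounded, hence weakly upper semicontinuous, so it attains its maximum on $\Theta_n$. Global maximizers thus exist and all lie in $\Theta_n$. In particular, $\|\widehat\zeta-\zeta_0\|_{\mathbb L}=o_p(1)$.

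At a maximizer $\mathcal G=0$, and (S13) gives $\|\varrho\|_n=o_p(n^{-1/2})+O_p(a_n)$. With Lemma 3(b), this proves Theorem 1.

Theorem 1 and Lemma 3 also give $\|\widehat\zeta-\zeta_0\|_n^2=o_p(n^{-1}\gamma_n^{-1/(2r+1)}+\gamma_n)$. Corollary 1 follows from Lemma 2. ∎

### S.5 Proofs of Theorem 2 and Corollary 2

Let $\lambda_n$ be the operator norm of $\mathbb P_n(Y\otimes Y)$ on $(\mathbb H,\|\cdot\|_n)$. By (S3) and Lemma 3(d),
$$E(\lambda_n-1)_+^2\le C\nu_n/n\to0,\qquad \mathbb P_n\{b(Y)^2\}\le\lambda_n\sigma_n^2(b)\quad(b\in\mathbb H^*).\tag{S14}$$

*Finite-dimensional limits.* The scores $\widetilde S(e_j)$ are orthonormal in $L_2(\mathbb P)$. If $\sigma(b)<\infty$, then $b(Y)$ converges in $L_2(\mathbb P)$ to $S_b=\sum_jb(e_j)\widetilde S(e_j)$. By (1) and $\sigma_n\le\sigma$,
$$n^{1/2}\Phi_n(b)=n^{1/2}\mathbb P_nS_b+o_p(1).\tag{S15}$$
The finite-dimensional limits are thus those of $G$. This shows that (ii) implies (i).

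*(i) implies (ii) and (iii).* Tightness of $G$ implies that $\mathcal V$ is totally bounded for $\sigma$ and that $G$ has uniformly $\sigma$-continuous paths (VW, Example 1.5.10). In particular $\sup_{\mathcal V}\sigma<\infty$, so (1) gives
$$\sup_{b\in\mathcal V}|\Phi_n(b)-b(\xi_n)|=o_p(n^{-1/2}).$$
Let $\mathcal D_\epsilon=\{b-b':b,b'\in\mathcal V,\ \sigma(b-b')\le\epsilon\}$. Symmetrization with independent standard normal multipliers $z_i$ gives
$$E\sup_{b\in\mathcal D_\epsilon}n^{1/2}b(\xi_n)\le(2\pi)^{1/2}E\sup_{b\in\mathcal D_\epsilon}n^{-1/2}\sum_{i=1}^nz_i\,b(Y_i).$$
Given the data, the process on the right is Gaussian. By (S14), its increments have variances no larger than those of $\lambda_n^{1/2}G$. The Sudakov–Fernique inequality states that such an ordering of increments orders the expected suprema of centred Gaussian processes. The right side is therefore at most
$$(2\pi)^{1/2}E(\lambda_n^{1/2})\,E\sup_{b\in\mathcal D_\epsilon}G(b).$$
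This tends to zero as $\epsilon\to0$, uniformly in large $n$, by dominated convergence. Hence $n^{1/2}\Phi_n$ is asymptotically equicontinuous and converges weakly to $G$ (VW, Theorems 1.5.4 and 1.5.7).

The submodels in the definition of regularity are locally asymptotically normal with scores $S(f,h)$, since the derivatives of $m$ are bounded near the truth. Moreover, $\mathbb P\{S_bS(f,h)\}=b(f)$. Contiguity, (S15) and Le Cam's third lemma show that the estimator is regular. Its limit $G$ has the efficient covariance.

Under (2), Theorem 1 gives $\sup_{\mathcal V}|\Phi_n(b)-b(B_n)-b(\xi_n)|=o_p(n^{-1/2})$ throughout the stated range of $\gamma_n$. The argument for $b(\xi_n)$ is unchanged, which proves the last assertion of the theorem.

*(iii) implies (i).* We use the convolution theorem (VW, Theorem 3.11.2). In a locally asymptotically normal model, suppose that a Banach-valued parameter has a derivative that is continuous for the information norm. Then the limit of any regular estimator is the sum of two independent tight elements, one of them centred Gaussian with the efficient covariance.

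Choose $A$ so that the limit in (iii) has supremum norm at most $A$ with probability at least $1/2$. Apply the theorem first to the one-dimensional submodel with direction $u=(f,h)\ne0$. The Gaussian summand is a standard normal variable times an element of norm
$$\ell_u=\sup_{b\in\mathcal V}|b(f)|/\Gamma(u,u)^{1/2}.$$
Given the other summand, the sum has norm at most $A$ only if the normal variable lies in an interval of length at most $2A/\ell_u$. Thus $\ell_u\le4A/(2\pi)^{1/2}$ for every $u$.

The derivative is therefore continuous, and the theorem applies to the full model. Since $C^1[\tau_0,\tau]$ is dense in $L_2(\mu)$, the efficient variance of any $b$ in the span of $\mathcal V$ is $\sup_ub(f)^2/\Gamma(u,u)=\sigma^2(b)$. The tight Gaussian summand is thus a version of $G$. ∎

*Proof of Corollary 2.* Identify $y$ with $\langle y,\cdot\rangle_{\mathbb L}$, so that $\sigma(y)\asymp\bar\sigma(y)$ by Lemma 2. The set $\mathcal V_0$ lies between the balls of radii $1$ and $\sqrt2$ in $\mathbb H$. Let $(y^{(k)})$ list the elements $(\mathbf i_k,0)$ and $(0,\kappa_j^{1/2}\chi_j)$. They form an orthonormal basis of $\mathbb H$, because Condition 3 makes $\iota$ injective. Criterion (3) then says that $\sum_k\sigma^2(y^{(k)})<\infty$.

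If this holds, $\sum_kG(y^{(k)})y^{(k)}$ is a Gaussian element of $\mathbb H$, and its inner products give a tight version of $G$. Conversely, if $G$ is tight, then $\sum_k\sigma^2(y^{(k)})\le E\sup_{\mathcal V_0}G^2<\infty$.

Finally, taking $f=(0,\chi_j)$ gives $\bar\sigma^2(0,\chi_j)\ge1/\mathrm{var}\langle Z,\chi_j\rangle$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_j\kappa_j^{1/2}\Big)^2\le E\|Z\|_{L_2}^2\sum_j\kappa_j\bar\sigma^2(0,\chi_j).$$
The left side is infinite for the first-order Sobolev space, where $\kappa_j\asymp j^{-2}$. ∎

### S.6 Proof of Theorem 3

(i) By (S13), $\mathcal G(\widehat\zeta+f)=-f+o_p(n^{-1/2})$ uniformly over $\|f\|_n\le2n^{-1/2}$. Integrating this supergradient along segments gives, uniformly on the same set,
$$2n\{\mathrm{pl}_n(\widehat\zeta)-\mathrm{pl}_n(\widehat\zeta+f)\}=n\|f\|_n^2+o_p(1).$$
The likelihood region defining $\widehat\sigma_n$ is convex. It therefore lies between two $\|\cdot\|_n$-balls centred at $\widehat\zeta$ with radii $n^{-1/2}\{1+o_p(1)\}$. This proves (i).

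(ii) Put $Y_b=b(Y)/\sigma_n(b)$. By (1), uniformly in $b\neq0$,
$$n^{1/2}\Phi_n(b)/\sigma_n(b)=n^{1/2}\mathbb P_nY_b+o_p(1).\tag{S16}$$
The variable $Y_b$ has mean zero and variance at most one, and $|Y_b|\le C\nu_n^{1/2}=o(n^{1/2})$. Along any subsequence on which its variance converges to $v_0$, Lindeberg's theorem gives the limit $N(0,v_0)$, where $v_0\le1$. If $\sigma(b)<\infty$, then $v_0=1$. Now apply (i).

(iii) We use the inequality $\exp(x-x^2/6)\le1+x+x^2/3$, valid for all real $x$ (Delyon, 2009). It gives
$$E\exp(xn^{1/2}\mathbb P_nY_b-x^2\mathbb P_nY_b^2/6)\le e^{x^2/3}.$$
Since $\mathbb P_nY_b^2\le\lambda_n$, Markov's inequality yields, for $x>0$,
$$\mathrm{pr}(n^{1/2}|\mathbb P_nY_b|>x,\ \lambda_n\le1.1)\le2\exp(-2.9x^2/6).$$
For $x^2=2.9\log n$, the bound is at most $2n^{-1.4}$. Take a grid of $O(n^{4/3})$ points with mesh at most $n^{-4/3}$. By (S14) and a union bound, with probability tending to one, $n^{1/2}|\mathbb P_nY_{b_t}|\le(2.9\log n)^{1/2}$ at every grid point $t$.

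It remains to pass from the grid to $[0,1]$. Sobolev functions satisfy $|f_2(s)-f_2(t)|\le C|s-t|^{1/2}\|f_2\|_{\mathcal H}$. If $t$ is the grid point nearest to $s$, Lemma 3 therefore gives $\sigma_n(b_s-b_t)\le Cn^{-1/6}$. Testing against a constant function gives $\inf_s\sigma_n(b_s)\ge c$, so $\sigma_n(b_s)/\sigma_n(b_t)\to1$ uniformly. Also,
$$n^{1/2}|\Phi_n(b_s-b_t)|\le Cn^{1/3}\|\widehat\zeta-\zeta_0\|_n=o_p(1).$$
Combining these bounds with (S16) and (i), and noting that $2.9<3$, proves (iii). ∎
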